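# Generalized mean field equations for parallel dynamics of symmetric Ising networks at long times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parallel Glauber dynamics for Ising networks with symmetric couplings of bounded operator norm and static fields of bounded mean square. The couplings need not be random, and the positive temperature and the initial condition are arbitrary. We consider the law of two successive configurations, conditioned on the configuration a bounded number of steps earlier. We prove that at most times after a size-independent transient, and with high probability, its inverse covariance is minus the coupling matrix plus a matrix of bounded degree. The error has small norm, apart from a part of small relative rank. Under a delocalization condition on products of the coupling matrix, the bounded-degree matrix is diagonal, and the magnetizations and covariances approximately solve the adaptive TAP equations. The condition holds for the Sherrington–Kirkpatrick model, the random orthogonal model and the fully frustrated hypercube. For such networks the one-step relation used in the kinetic inverse Ising problem also holds, with a modified gain.

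## I. Introduction

Mean field theory seeks closed equations for the magnetizations and pair correlations of one given network. In equilibrium these are the TAP equations [1], their version for orthogonal couplings [2], and the adaptive TAP equations of Opper and Winther [3], which read the reaction term off the coupling matrix itself. They predict that the inverse covariance equals minus the coupling matrix off the diagonal, which is the basis of mean field network reconstruction [4].

For parallel dynamics, Mézard and Sakellariou [5] obtained closed equations for fully asymmetric random couplings. Mahmoudi and Saad [6] proposed to treat symmetric networks by keeping the local fields Gaussian and propagating the whole two-site covariance matrix. They observed good numerical results in the forward and inverse problems. However, reciprocal couplings produce a retarded self-interaction [7,8], so the fields are not Gaussian and the transient carries memory. This leaves a basic question. Does a symmetric network obey any closed, memoryless equations for its magnetizations and covariances, at low temperature and at long times?

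The rigorous results that we know of cover other regimes.

- Dynamical limit theorems for random, semirandom and special deterministic matrices concern a fixed number of steps [9–11].
- At high temperature, the local field law and the covariance of the Sherrington–Kirkpatrick (SK) model are understood [12,13], as are the TAP equations for orthogonally invariant couplings [14]. Ref. [15] reaches the replica symmetric free energy of that ensemble through its dynamics.
- At low temperature, TAP equations for the magnetizations are known for generic mixed $p$-spin models, by methods that use Gaussian disorder [16].
- For deterministic couplings, decompositions into naive mean field states [17] concern the regime $\sum J_{ij}^2=o(N)$, in which there is no reaction term.

A related cavity calculation of the covariance in random rate networks appears in [18].

Here we answer the question without disorder and without a high temperature assumption. For every symmetric network of bounded norm we prove the mean field form of the inverse covariance, up to a bounded-degree matrix. For delocalized networks we prove the full adaptive TAP equations. Both statements hold to any prescribed accuracy, at most times, in states defined by conditioning on the recent past. The times may be arbitrarily large compared with $N$, and the stationary regime is included.

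Several ideas come from earlier work. States of finite lifetime were studied in [19]. Entropy production controls violations of the fluctuation–dissipation relation [20] and leads to local stationarity [21]. Parametrizing a system by its means goes back to Plefka [22], and a Stein identity for local fields appears in [12]. We add two ingredients: an $\ell^4$ bound on the response at prescribed mean fields, and a spectral argument that transfers it from finite lags to the static covariance.

Section II defines the model. Section III states and proves the main theorem. Section IV applies it to the kinetic inverse Ising problem, Sec. V verifies the delocalization condition in examples, and Sec. VI concludes.

## II. Model

The configuration $\sigma(t)\in\{\pm1\}^N$ is a Markov chain with arbitrary initial law and transition probabilities

$$P(\sigma,\tau)=\prod_{i=1}^N\frac{1+\tau_i\tanh(\theta_i+(J\sigma)_i)}2 .$$

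The inverse temperature is absorbed in $J$ and $\theta$. For some $K\ge1$ we assume

$$J=J^{\mathsf T},\qquad \|J\|\le K,\qquad \frac1N\sum_i\theta_i^2\le K^2, \tag{1}$$

where $\|\cdot\|$ is the operator norm. Since $K$ is arbitrary, so is the positive temperature.

Parallel dynamics can oscillate with period two, so we observe two steps together. Put $n=2N$ and

$$x=(\sigma(t-1),\sigma(t)),\qquad \hat J=\begin{pmatrix}0&J\\J&0\end{pmatrix},\qquad \hat\theta=(\theta,\theta),\qquad h=\hat\theta+\hat Jx .$$

The stationary law of $x$ is $\mu(x)\propto\exp(\hat\theta\cdot x+\frac12x^{\mathsf T}\hat Jx)$ [23]. Under $\mu$, the conditional law of either half given the other is $P$.

The **state** at time $t$ with lag $L\ge2$ is the conditional law $\nu$ of $x$ given $\sigma(t-L)$. Its mean is $m$ and its covariance is $C$. As $\nu$ has full support, $C$ is invertible.

For a linear map $A$ on $\mathbb R^n$ with singular values $s_j$, let $\|A\|_1=n^{-1}\sum s_j$ and $\|A\|_2^2=n^{-1}\sum s_j^2$. For a random vector, let $\|U\|_2^2=n^{-1}\mathbb E|U|^2$. Then $\|\mathrm{Cov}(U,U')\|_1\le\|U\|_2\|U'\|_2$. Our measure of error is

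$$\|A\|_0=\min\{\epsilon:\ A=A'+A'',\ \operatorname{rank}A'\le\epsilon n,\ \|A''\|\le\epsilon\}.$$

It is subadditive, and $\|A\|_0^2\le\|A\|_1\le\|A\|_2$.

A family of matrices is *tight* if for each $\alpha>0$ there is $B$ such that its members have at most $\alpha n$ singular values above $B$. When a limit is taken, this need only hold eventually. Families bounded in $\|\cdot\|_1$ are tight. We use two elementary facts.

**(F1)** If $A$ is tight and $\|E\|_0\to0$, then $\|AE\|_0\to0$ and $\|EA\|_0\to0$. This follows by splitting off the low-rank parts. Hence a fixed polynomial in tight matrices changes by $o(1)$ in $\|\cdot\|_0$ when its arguments do.

**(F2)** If $\|A\|_2\le B$ and $A$ is within $\epsilon$ of a diagonal matrix in $\|\cdot\|_0$, then $\|A-\operatorname{diag}A\|_1\le2\epsilon+2B\sqrt{2\epsilon}$. Indeed, for a diagonal sign matrix $Q$, the matrix $E=A-QAQ$ has $\|E\|_0\le2\epsilon$ and $\|E\|_2\le2B$. This gives the bound for $\|E\|_1$, and we average over $Q$.

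Delocalization is measured by

$$\rho(A)=\Big(\frac1n\sum_{a\ne b}A_{ab}^4\Big)^{1/4},\qquad \gamma_L(J)=\max_{1\le k\le L}\ \sup\ \rho(\hat JQ_1\hat J\cdots Q_{k-1}\hat J),$$

where the supremum is over diagonal matrices with $\|Q_j\|\le1$. Below, $c$ denotes constants that depend only on $K$.

## III. Symmetric networks at long times

### A. The mean field equations

**Theorem.** For every $K\ge1$ and $\epsilon\in(0,1)$ there are integers $T,d$ and a number $\gamma_*>0$ with the following property. Take any $N$, any network satisfying (1) and any initial law. In every interval of at least $T$ consecutive times $t\ge T$, all but a fraction $\epsilon$ of the times admit a lag $L\in[1/\epsilon,T]$ for which the following hold with probability at least $1-\epsilon$ over $\sigma(t-L)$.

**(a)** There is a symmetric matrix $\Lambda$, with at most $d$ nonzero entries in each row, such that

$$\|C^{-1}-(\Lambda-\hat J)\|_0\le\epsilon. \tag{2}$$

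**(b)** If $\gamma_T(J)\le\gamma_*$, then (2) holds for the diagonal matrix with entries

$$\Lambda_a=\frac1{1-m_a^2}+V_a,\qquad V_a=\frac{(\hat JC)_{aa}}{1-m_a^2}, \tag{3}$$

and

$$\frac1n\sum_a\Big(m_a-\tanh\big[\hat\theta_a+(\hat Jm)_a-V_am_a\big]\Big)^2\le\epsilon. \tag{4}$$

If the chain is stationary, no time $t\ge T$ is exceptional.

With zero error, Eqs. (2)–(4) and $C_{aa}=1-m_a^2$ are the adaptive TAP equations [3] for $\hat J$. The law of $x$ is the average of the states $\nu$. Thus under the hypothesis of (b), the Gibbs measure $\mu$ is a mixture of states, most of which approximately solve these equations.

### B. Selecting the state

Start the chain from a fixed configuration at time $t-L$. Its entropy production at step $s$ is

$$e_s=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\sigma(s-1)\mid\sigma(s))\,\big\|\,P(\sigma(s),\cdot)\big).$$

We require this chain to have decorrelated and to be nearly reversible:

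$$\frac1n\sum_{s=t-1}^{t}\operatorname{tr}\mathrm{Cov}(\sigma(s),\sigma(s-2\ell))\le\kappa,\qquad\quad \sum_{s=t-p}^te_s\le\eta n. \tag{5}$$

**Proposition 1.** For all $K,\epsilon$ there is $\kappa>0$ with the following property. For every $\ell\ge1$ there are $p\ge2\ell$ and $\eta>0$, and then for every $L\ge2p$ there are $d$ and $\gamma_*>0$, such that each state of lag $L$ obeying (5) satisfies (a). It satisfies the conclusions of (b) if $\gamma_L(J)\le\gamma_*$.

*Proof of the Theorem from Proposition 1.* Let $j_0=\lceil2/(\epsilon\kappa^2)\rceil$. We choose even lags $1/\epsilon\le L_0<\dots<L_{j_0}=T$ recursively. Given $L_j=2\ell$, take $p,\eta$ from the proposition and choose

$$L_{j+1}\ge\max\{2p,\ 24K(p+1)j_0/(\epsilon^2\eta)\}.$$

Take the largest $d$ and the smallest $\gamma_*$ that occur.

Let $\mathcal F_r$ be the history up to time $r$. For fixed $t\ge T$, the quantity $a(k)=\|\mathbb E[x\mid\mathcal F_{t-k}]\|_2^2$ lies in $[0,1]$ and decreases with $k$. So $a(L_j)-a(L_{j+1})\le1/j_0$ for some $j$. Put $2\ell=L_j$ and $L=L_{j+1}$. In the first expression in (5) we may replace $\sigma(s)$ by $\mathbb E[\sigma(s)\mid\mathcal F_{t-2\ell}]$. By Cauchy–Schwarz, the mean square of that expression is at most $a(2\ell)-a(L)$. The first condition therefore fails with probability at most $\epsilon/2$.

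For the second condition, let $H_s$ be the relative entropy of the law of $\sigma(s)$ with respect to the marginal of $\mu$. The chain rule, applied to $(\sigma(s-1),\sigma(s))$ in both orders, gives $H_{s-1}=H_s+e_s$. Also $-\log\min\mu\le4Kn$.

Let $e(r,s)$ be the mean of $e_s$ when the chain is conditioned on $\sigma(r)$. Then $\sum_{s>r}e(r,s)\le4Kn$. By convexity and the Markov property, $e(r,s)$ increases with $r$.

Fix one scale $L=L_{j+1}$, and let $I$ consist of at most $L/2$ consecutive times, the last of which is $r+L$. For $t\in I$ and $0\le k\le p$ we have $t-L\le r<t-k$. Therefore

$$\sum_{t\in I}\sum_{k=0}^pe(t-L,t-k)\le4Kn(p+1).$$

The inner sum exceeds $\epsilon\eta n/2$ for at most $8K(p+1)/(\epsilon\eta)$ times in $I$. An interval of length $T'\ge T$ splits into at most $3T'/L$ such pieces, so these times form a fraction at most $\epsilon/j_0$ of it. Discard them for all $j_0$ scales. At every remaining time, the second condition fails with probability at most $\epsilon/2$.

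In the stationary case all times $t\ge T$ are equivalent. ∎

The rest of this section proves Proposition 1. From now on $\sigma(t-L)$ is fixed.

### C. Response over finitely many steps

Let $\sigma'$ be an independent copy of the chain, with the same starting point. For $t-L<s\le t$ put

$$X(s)=\begin{cases}(\sigma'(s-1),\sigma(s)),&t-s\text{ even},\\ (\sigma(s),\sigma'(s-1)),&t-s\text{ odd}.\end{cases}$$

Then $X$ follows the parallel dynamics $\hat P$ on $n$ sites with parameters $\hat J,\hat\theta$. Its first layer has independent coordinates. We realize it as

$$X(s)=\operatorname{sgn}(h(s)+\xi(s)),\qquad h(s)=\theta(s)+\hat JX(s-1),$$

where the $\xi_a(s)$ are independent with density $\frac12\operatorname{sech}^2$, and $\theta(s)=\hat\theta$. In the first layer we instead take $h(s)=\theta(s)\in[-\infty,\infty]^n$, chosen to give the right product law.

Let $X^\delta,h^\delta$ be obtained by replacing $\operatorname{sgn}$ with $\varphi=\tanh(\cdot/\delta)$, where $\delta=0$ means $\operatorname{sgn}$. Since the noise has a bounded density,

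$$\mathbb E_\xi\big(\operatorname{sgn}(u+\xi)-\varphi(u'+\xi)\big)^2\le c(|u-u'|+\delta). \tag{6}$$

By induction, $\|X(s)-X^\delta(s)\|_2\to0$ as $\delta\to0$, uniformly at fixed $K,L$.

A *test family* is $f=(f_a)$ with $|f_a|,|f_a'|,|f_a''|\le1$, acting coordinatewise. For $\delta>0$ define the responses

$$R^\delta(s,r)=\frac{\partial\,\mathbb EX^\delta(s)}{\partial\theta(r)},\qquad R_f^\delta(t,r)=\frac{\partial\,\mathbb Ef(h^\delta(t))}{\partial\theta(r)} .$$

We have $R_f^\delta(t,t)=\operatorname{diag}\mathbb Ef'(h^\delta(t))$. By integration by parts, each other block is the covariance of its observable with $2\tanh\xi(r)$. So all blocks converge in $\|\cdot\|_1$ as $\delta\to0$, uniformly at fixed $K,L$. At $\delta=0$, the conditional mean of $2\tanh\xi(r)$ given the spin path is $X(r)-\tanh h(r)$. The limits are therefore

$$\begin{aligned}R(s,r)&=\mathrm{Cov}\big(X(s),\,X(r)-\tanh h(r)\big),&& r\le s,\\ R_f(t,r)&=\mathrm{Cov}\big(f(h(t)),\,X(r)-\tanh h(r)\big),&& r<t.\end{aligned} \tag{7}$$

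In particular $R(t,t)=\chi:=\operatorname{diag}\mathbb E\operatorname{sech}^2h(t)$.

Regard $R^\delta$ as a block lower triangular matrix and $R_f^\delta$ as a row of blocks. Let $S$ be the forward shift in time, and put

$$M=\hat J+(K+1)I,\qquad\text{so that}\quad I\preceq M\preceq(2K+1)I .$$

**Lemma 1.** Let $Z=R^\delta(I+SMR^\delta)^{-1}$ and $Z_f=R_f^\delta(I+SMR^\delta)^{-1}$. Every $n\times n$ block $A$ of $Z$ or $Z_f$ satisfies

$$\|A\|_{\ell^4\to\ell^4}\le B,\qquad \|A-\operatorname{diag}A\|_2^2\le B\gamma_L(J), \tag{8}$$

where $B$ depends only on $K,L,\delta$.

*Proof.* The constant $B$ may change from line to line. The noise law is log-concave, so it satisfies a Poincaré inequality [24], and so do its products, with the same constant. Applying this to $U$ and $U^2$, for a centered $U$, gives

$$\mathbb EU^4\le c\,\mathbb E|\nabla_\xi U|^4. \tag{9}$$

Let $\Phi=\operatorname{diag}\varphi'(h^\delta+\xi)$ and $\Omega=(I-S\hat J\Phi)^{-1}$. Since $S^L=0$, we have $\|\Omega\|\le B$. A deterministic perturbation $\dot\theta$ changes the fields by $\dot h=\Omega\dot\theta$. The mean of this change is $v=(I+S\hat JR^\delta)\dot\theta$. Differentiation in the noise gives

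$$\frac{\partial\dot h}{\partial\xi}=\Pi\,\operatorname{diag}(\varphi''\dot h)\,\Omega,\qquad \Pi=\Omega S\hat J .$$

Hence $|\nabla_\xi\dot h_a|^2\le B\sum_b\Pi_{ab}^2\dot h_b^2$ for space-time indices $a,b$. Only indices $b$ strictly earlier than $a$ contribute. The matrix $(\Pi_{ab}^2)$ has row and column sums at most $\|\Pi\|^2$, so its operator norm is at most $B$. Now (9) yields

$$\mathbb E\|\dot h(s)\|_{\ell^4}^4\le8\|v(s)\|_{\ell^4}^4+B\sum_{r<s}\mathbb E\|\dot h(r)\|_{\ell^4}^4 .$$

By induction, $\mathbb E\|\dot h\|_{\ell^4}^4\le B\|v\|_{\ell^4}^4$. It follows that the maps

$$\Xi=R^\delta(I+S\hat JR^\delta)^{-1}:v\mapsto\mathbb E[\Phi\dot h],\qquad \Xi_f=R_f^\delta(I+S\hat JR^\delta)^{-1}:v\mapsto\mathbb E[f'\dot h(t)]$$

are bounded on $\ell^4$. We have $Z=\Xi(I+(K+1)S\Xi)^{-1}$ and $Z_f=\Xi_f(I+(K+1)S\Xi)^{-1}$. The inverse is a finite series, which proves the first bound.

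For the second bound, expand all inverses in $Z$ and $Z_f$. Write products of expectations as expectations over independent copies. Each block $A$ is then the expectation of a bounded number of products of bounded diagonal matrices and at most $L$ factors $\hat J$. Thus $\rho(A)\le B\gamma_L(J)$. By the first bound, the rows of $A$ have $\ell^{4/3}$ norm at most $B$. Hölder's inequality gives $\|A-\operatorname{diag}A\|_2^2\le B\rho(A)$. ∎

### D. Fluctuation–dissipation relation

Let $\pi$ be the law of $X(t)$. It is the product of the two marginals of $\nu$. Define a Markov kernel $\mathcal A$ that draws each new half, independently, from its $\nu$-conditional law given the old opposite half. This kernel is reversible for $\pi$, so it is a self-adjoint contraction on $L^2(\pi)$.

We identify a random vector $U$ on this space with the map $v\mapsto v\cdot U$ from $\mathbb R^n$ to $L^2(\pi)$. Then $U^*U'=\mathbb E_\pi[UU'^{\mathsf T}]$. Let $y$ and $F$ be the centered versions of $x$ and $f(\hat\theta+\hat Jx)$ under $\pi$. Put

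$$\chi_f=\operatorname{diag}\mathbb E_\nu f'(h),\qquad C_f=\chi_f+\mathrm{Cov}_\nu(f(h),x).$$

Each coordinate of $y$ or $F$ depends on one half only, and the halves are independent under $\pi$. Therefore

$$C=y^*(1+\mathcal A)y,\qquad C_f=\chi_f+F^*(1+\mathcal A)y. \tag{10}$$

Set $W_0=(1-\mathcal A^2)^{1/2}y$ and $W_f=(1-\mathcal A^2)^{1/2}F$.

We write $\approx$ for equality up to an error that vanishes as $\eta\to0$ at fixed $K,p$, uniformly in everything else, including $L$. The error is measured in $\|\cdot\|_1$ for $n\times n$ matrices and in $\|\cdot\|_2$ for random vectors.

**Lemma 2.** Assume (5). Then

$$\big(\mathbb E_\nu[x_a\mid\text{opposite half}]\big)_a\approx\tanh h, \tag{11}$$

and $\|\mathcal A^\ell y\|_2^2\le2\kappa$ for small $\eta$. Moreover, there is $W\approx W_0$ with $\|W\|^2\le2$ such that, for $t-p<r\le s\le t$,

$$R(s,r)\approx W^*\mathcal A^{s-r}W,\qquad R_f(t,r)\approx W_f^*\mathcal A^{t-r-1}W\ \ (r<t),\qquad R_f(t,t)\approx\chi_f. \tag{12}$$

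*Proof.* We use Marton's inequality [25]: a law on $\{\pm1\}^n$ at relative entropy $H$ from a product law can be coupled to it with mean Hamming distance at most $\sqrt{nH/2}$.

The mean relative entropy of $\mathcal A$ from $\hat P$ is $e_t$. Coupling these two kernels and taking conditional means gives (11). The backward kernel from $X(s)$ to $X(s-1)$ has mean relative entropy $e_s+e_{s-1}$ from $\hat P$.

Let $Y$ be the stationary $\mathcal A$-chain with $Y(0)=X(t)$. We couple $Y(k)$ to $X(t-k)$ step by step. Each of the two transitions is coupled to a $\hat P$-step by Marton's inequality, and the two $\hat P$-steps use the same noise. By (6), the distances $d_k=\|Y(k)-X(t-k)\|_2$ satisfy $d_{k+1}\le c(\eta^{1/4}+d_k^{1/2})$. So $Y(k)\approx X(t-k)$ for $k\le p$.

Since $\|\mathcal A^\ell y\|_2^2=n^{-1}\operatorname{tr}\mathrm{Cov}(Y(0),Y(2\ell))$, the second claim follows from (5). The coupling also gives $R_f(t,t)\approx\chi_f$.

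For $r=t-k$, the coupling and (11) give

$$X(r)-\tanh h(r)\approx y(Y(k))-(\mathcal Ay)(Y(k+1)).$$

Substitution in (7) proves (12) with $W_0$ in place of $W$. In particular $W_0^*W_0\approx\chi\preceq I$.

Let $W$ be $W_0$ composed with the spectral projection of $W_0^*W_0$ onto $[0,2]$. An eigenvalue $\lambda>2$ is at most $2(\lambda-1)$. Hence $\|W-W_0\|_2^2\le2\|W_0^*W_0-\chi\|_1$, and we may replace $W_0$ by $W$. ∎

### E. From response to covariance

Put $w=1+\kappa/\ell$ and define the discounted responses

$$G=W^*(w-\mathcal A)^{-1}W,\qquad G_f=\chi_f+W_f^*(w-\mathcal A)^{-1}W .$$

We claim that, for small $\eta$,

$$\|C-G\|_1+\|C_f-G_f\|_1\le c\sqrt\kappa. \tag{13}$$

Replacing $W$ by $W_0$ costs an error that vanishes with $\eta$. By (10), the two differences then become $y^*\phi(\mathcal A)y$ and $F^*\phi(\mathcal A)y$, where

$$\phi(\lambda)=(1+\lambda)\frac{w-1}{w-\lambda}.$$

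Considering separately $\lambda\ge1-1/(2\ell)$ and $\lambda<1-1/(2\ell)$ gives $\phi^2\le16\lambda^{2\ell}+8\kappa$ on $[-1,1]$. So $\|\phi(\mathcal A)y\|_2^2\le40\kappa$ by Lemma 2, which proves (13).

Now set

$$\Gamma=G(I+MG)^{-1},\qquad \Gamma_f=G_f(I+MG)^{-1}.$$

Conjugating by $M^{1/2}$ shows that $\|(I+MG)^{-1}\|\le c$ and $0\preceq\Gamma\preceq I$.

**Lemma 3.** Given $\kappa,\ell$ and $\kappa'>0$, there are $p\ge2\ell$ and $\eta>0$ such that the following holds for every $L\ge2p$. Under (5), each of $\Gamma,\Gamma_f$ is within $\kappa'$ in $\|\cdot\|_0$ of a matrix satisfying (8). The constant $B$ depends only on $K,\kappa,\ell,\kappa',L$.

*Proof.* Consider the self-adjoint operator

$$\mathcal B=\mathcal A-WMW^* .$$

Because $M\succeq0$, its spectrum lies in $[-4K-3,1]$. Put $\tilde W_f=W_f-WM\chi_f$. The identity $(w-\mathcal B)(w-\mathcal A)^{-1}W=W(I+MG)$, together with $(I+MG)^{-1}=I-M\Gamma$, gives

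$$\Gamma=W^*(w-\mathcal B)^{-1}W,\qquad \Gamma_f=\chi_f+\tilde W_f^*(w-\mathcal B)^{-1}W. \tag{14}$$

These identities hold for every $w>1$.

By triangularity, $Z(t,t-k)$ and $Z_f(t,t-k)$ are fixed polynomials in $M$ and the response blocks whose times lie in $[t-k,t]$. Substitute the right sides of (12) in these polynomials. Expanding (14) in $1/w$ shows that the results are

$$W^*\mathcal B^kW\quad(k\ge0)\qquad\text{and}\qquad \tilde W_f^*\mathcal B^{k-1}W\quad(k\ge1), \tag{15}$$

respectively.

Choose a polynomial $q(\lambda)=\sum q_k\lambda^k$ that approximates $(w-\lambda)^{-1}$ uniformly on $[-4K-3,1]$. Since $\|W\|$ and $\|\tilde W_f\|_2$ are at most $c$, we can choose it so that using $q(\mathcal B)$ in (14) costs at most $\kappa'/2$ in $\|\cdot\|_0$. Take $p=\max(2\ell,\deg q+2)$ and put

$$\Gamma'=\sum_kq_kZ(t,t-k),\qquad \Gamma_f'=\chi_f+\sum_kq_kZ_f(t,t-k-1).$$

Choose $\eta$ small, and then $\delta$ small given $L$. By (12), (15) and (F1), these matrices are within $\kappa'$ of $\Gamma$ and $\Gamma_f$. They satisfy (8) by Lemma 1. ∎

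This step needs no estimate on the decay of the memory kernel, because positivity keeps $w$ outside the spectrum of $\mathcal B$ at every temperature.

### F. Covariances

We now prove Proposition 1. Let $\kappa\to0$, with $\ell$ arbitrary. We take $\kappa'\le\kappa$ small enough given $\kappa,\ell$, and then $p,\eta$ as in Lemma 3. We decrease $\eta$ so that (13) holds and the errors in Lemma 2 and its proof are at most $\kappa$. All $o(1)$ terms are uniform over states obeying (5).

*Tightness.* We have $\|h(t)\|_2\le2K$, and Jensen's inequality gives $\chi_{aa}\ge\exp(-2\mathbb E|h_a(t)|)$. So $\chi^{-1}$ is tight. Since $1+\lambda\ge(1-\lambda^2)/2$, Eq. (10) gives $C\succeq\frac12W_0^*W_0\approx\frac12\chi$. By the min-max principle, $C^{-1}$ is tight.

Also $C_{aa}\ge\chi_{aa}$ and $\|\operatorname{diag}(\hat JC)\|_1\le K$. Hence the diagonal matrices with entries $1/C_{aa}$, $V_a$ and $\Lambda_a$ from (3) are tight.

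*Proof of (a).* Let $\Gamma_C=(C^{-1}+M)^{-1}$, so that $0\prec\Gamma_C\preceq I$. The identity

$$\Gamma_C-\Gamma=(I+CM)^{-1}(C-G)(I+MG)^{-1},$$

with (13) and Lemma 3, gives $\|\Gamma_C-\Gamma'\|_0=o(1)$.

Put $\alpha=\epsilon/6$. By tightness there is $b>0$, depending only on $K,\epsilon$, such that all but $\alpha n$ eigenvalues of $\Gamma_C$ lie in $[b,1]$. Fix a polynomial $g$ within $\alpha$ of $1/\lambda$ on this interval. By (F1), for small $\kappa$,

$$\|C^{-1}+M-g(\Gamma')\|_0\le2\alpha .$$

The matrix $g(\Gamma')$ is bounded on $\ell^4$ by some $B'$ independent of the network. Its rows have $\ell^{4/3}$ norm at most $B'$, and its columns have $\ell^4$ norm at most $B'$. Delete all entries of modulus at most $\tau$. The deleted part has $\|\cdot\|_2^2\le\tau^{2/3}B'^{4/3}$, so it has $\|\cdot\|_0\le\alpha$ for small $\tau$.

At most $(B'/\tau)^{4/3}$ entries remain in each row, and at most $(B'/\tau)^4$ in each column. Symmetrizing at most doubles the total error $3\alpha$. Subtracting $(K+1)I$ gives the required $\Lambda$. ∎

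*Proof of (2) in case (b).* Choose $\gamma_*$ so that $B\gamma_*\le\kappa'^4$ in Lemma 3. Then $\Gamma$ and $\Gamma_f$ are within $2\kappa'$ of diagonal matrices in $\|\cdot\|_0$.

Put $\Delta=\operatorname{diag}\Gamma$, $\Delta_f=\operatorname{diag}\Gamma_f$ and $H=I+MG$. Both $\|H\|$ and $\|\Gamma_f\|_2$ are at most $c/(w-1)$. So (F2) gives

$$\|G-\Delta H\|_1+\|G_f-\Delta_fH\|_1\le c\sqrt{\kappa'}/(w-1)^2 . \tag{16}$$

Since $\kappa'$ is chosen after $w$, the right side can be made as small as we wish. As $\|\Delta\|\le1$, Eq. (13) then yields

$$\|C-\Delta(I+MC)\|_1=o(1). \tag{17}$$

The diagonal entries of this matrix are $C_{aa}[1-\Delta_a(\Lambda_a+K+1)]$. By tightness, $\|(\Lambda+K+1)\Delta-I\|_0=o(1)$. Multiply the matrix in (17) by $\Lambda+K+1$ on the left and by $C^{-1}$ on the right. By (F1), $\|\Lambda+K+1-C^{-1}-M\|_0=o(1)$, which is (2). ∎

### G. Magnetizations

*Proof of (4).* Let $a$ be a uniformly chosen site. In this proof, $o(1)$ refers to convergence in probability over $a$.

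By (16), the two vectors

$$\big(G_{aa},\,(G\hat J)_{aa}\big)\qquad\text{and}\qquad\big((G_f)_{aa},\,(G_f\hat J)_{aa}\big)$$

are approximately $\Delta_a$ and $(\Delta_f)_a$ times the same vector $(H_{aa},(H\hat J)_{aa})$. At fixed $w$, all these quantities are bounded in mean square. The determinant of the two vectors thus tends to zero in probability as $\kappa'\to0$. We choose $\kappa'$ so that it is $o(1)$.

By (13) we may replace $G,G_f$ by $C,C_f$, whose norms $\|\cdot\|_1$ are bounded. This gives

$$(C_f)_{aa}(C\hat J)_{aa}-(C_f\hat J)_{aa}C_{aa}=o(1).$$

Here $(C\hat J)_{aa}=V_aC_{aa}$. Since $\hat J_{aa}=0$, we also have $(C_f\hat J)_{aa}=\mathrm{Cov}_\nu(f_a(h_a),h_a)$. Dividing by $C_{aa}$ gives

$$\mathrm{Cov}_\nu\big(f_a(h_a),\,h_a-V_ax_a\big)=V_a\,\mathbb E_\nu f_a'(h_a)+o(1).$$

Put $u_a=\hat\theta_a+(\hat Jm)_a-V_am_a$, which is the mean of $h_a-V_ax_a$. Using (11), we obtain, for every test family,

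$$\mathbb E_\nu\big[f_a(h_a)(h_a-u_a-V_a\tanh h_a)-V_af_a'(h_a)\big]=o(1). \tag{18}$$

For $V>0$, this is the Stein identity of the density proportional to $\cosh h\;e^{-(h-u)^2/2V}$. That mixture of two Gaussians takes the place of the single Gaussian assumed in [6].

One test function suffices. For real $u,V$ define

$$k(h)=\frac1{\cosh h\cosh u}\int_0^1\cosh(r(h-u))\,e^{(1-r^2)V/2}\,dr .$$

Integrating the $r$-derivative of $\sinh(r(h-u))\,e^{(1-r^2)V/2}$ gives

$$k(h)(h-u-V\tanh h)-Vk'(h)=\frac{\sinh(h-u)}{\cosh h\cosh u}=\tanh h-\tanh u .$$

Since $\cosh(h-u)\le2\cosh h\cosh u$, the functions $k,k',k''$ are bounded by $ce^{|V|/2}$.

In (18), take $f_a=k/(ce^{|V_a|/2})$ with $(u,V)=(u_a,V_a)$. As $V_a$ is tight, we get $\mathbb E_\nu\tanh h_a=\tanh u_a+o(1)$. By (11), $m_a=\tanh u_a+o(1)$. The difference is bounded, so its mean square tends to zero. This proves (4) and completes the proof of Proposition 1. ∎

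## IV. Kinetic inverse Ising problem

The methods of [5,6] invert a relation of the form $\mathcal C(t,t-1)=gJ\,\mathcal C(t-1,t-1)$, with a diagonal correction in [6]. Here $\mathcal C(s,r)=\mathrm{Cov}(\sigma(s),\sigma(r))$, and the diagonal gain $g$ is a Gaussian average of $1-\tanh^2$. We show that a relation of this form holds in the states of delocalized symmetric networks, with a different gain. In this section $\|\cdot\|_0$ is normalized by $N$ for $N\times N$ matrices.

**Corollary.** Suppose a state satisfies the conclusions of (b), and let the covariances be computed in that state.

(i) We have

$$\|\mathcal C(t,t-1)-gJ\,\mathcal C(t-1,t-1)\|_0\le4\sqrt\epsilon,\qquad g_i=\frac{1-m_{N+i}^2}{1+V_{N+i}(1-m_{N+i}^2)} .$$

(ii) Let $J^{\rm rec}$ be minus the lower left block of $C^{-1}$, with its singular values truncated at $K$. Then

$$\frac1N\sum_{i,j}(J^{\rm rec}_{ij}-J_{ij})^2\le20K^2\epsilon .$$

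*Proof.* Write $C^{-1}=\Lambda-\hat J+E$ with $\|E\|_0\le\epsilon$. Since $\|C\|_1\le1$, at most $\sqrt\epsilon\,n$ eigenvalues of $C$ exceed $\epsilon^{-1/2}$. So $\|EC\|_0\le2\sqrt\epsilon$.

The lower left block of $(\Lambda-\hat J)C=I-EC$ is $g^{-1}\mathcal C(t,t-1)-J\mathcal C(t-1,t-1)$. For $a>N$ we have $(\hat JC)_{aa}=\mathrm{Cov}_\nu(h_a,\tanh h_a)\ge0$. Hence $0<g_i\le1$, and multiplying the block by $g$ proves (i).

Before truncation, the estimator differs from $J$ by a matrix of rank at most $2\epsilon N$ plus one of norm at most $\epsilon$. So at most $2\epsilon N$ of its singular values exceed $K+\epsilon$, and truncation makes a second change of the same kind. Therefore at most $4\epsilon N$ singular values of $J^{\rm rec}-J$ exceed $2\epsilon$, and none exceeds $2K$. This proves (ii). ∎

Without delocalization, part (a) still identifies the same block of $-C^{-1}$ with $J$, up to a bounded-degree matrix and an error small in $\|\cdot\|_0$. These statements use exact state covariances. We do not estimate the number of samples needed to measure them.

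## V. Results for specific networks

The quantity $\gamma_L(J)$ involves neither the fields nor the initial condition. In the examples below, these may therefore be chosen after seeing $J$.

### A. High-dimensional lattices

**Proposition 2.** Let the sites form a $D$-dimensional torus of even side, where side two gives the hypercube. Suppose $J$ satisfies (1), is supported on nearest neighbors, and has $|J_{ij}|\le K/\sqrt D$. Then $\gamma_L(J)\le BD^{-1/4}$, with $B=B(K,L)$.

*Proof.* Consider walks of length $k$ between two given distinct sites. At least one step is in a direction in which the endpoints differ. Any direction in which they agree is used either not at all or at least twice. So at most $(k-1)/2$ directions are chosen freely, and there are at most $B_kD^{(k-1)/2}$ such walks.

The lattice has no closed walks of odd length. Thus every off-diagonal entry of $\hat JQ_1\cdots Q_{k-1}\hat J$ is at most $BD^{-1/2}$. Each row has Euclidean norm at most $K^k$, and the bound follows. ∎

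This covers the fully frustrated hypercube [26], where $J$ is a multiple of an orthogonal matrix.

### B. Infinite-range models

**Proposition 3.** Let $J=O\operatorname{diag}(\lambda)O^{\mathsf T}+J'$, where $O$ is Haar orthogonal. Suppose the $\lambda_i$ are uniformly bounded and their empirical law converges to a law symmetric about zero. Suppose also that $J'$ is symmetric, $\|J'\|=O(1)$ and $\|J'\|_2\to0$. Then $\gamma_L(J)\to0$ in probability for each $L$.

*Proof.* We have $\rho(A)^2\le\|A\|\,\|A\|_2$. So perturbations of $J$ that are bounded in operator norm and vanish in $\|\cdot\|_2$ change $\gamma_L$ by $o(1)$. We may therefore take $J'=0$ and make the spectrum exactly symmetric. We may also take $O\in SO(N)$.

By convexity, the supremum in $\gamma_L$ is attained at sign matrices $Q_j$. There are at most $L2^{nL}$ products to consider. Fix one and call it $A$.

The law of $J$ is invariant under conjugation by sign matrices and under $J\mapsto-J$. Hence every off-diagonal entry of $A$ has mean zero. A function on $SO(N)$ that is 1-Lipschitz in Frobenius norm deviates from its mean by more than $u$ with probability at most $2e^{-c_0Nu^2}$, where $c_0>0$ is absolute [27].

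Each entry of $A$ is $B$-Lipschitz in $O$, so $\mathbb E\rho(A)^4\le B/N$. The function $\rho(A)$ is $BN^{-1/4}$-Lipschitz. It therefore exceeds its mean by $u$ with probability at most $2e^{-N^{3/2}u^2/B}$. A union bound completes the proof. ∎

This covers the random orthogonal model with balanced eigenvalues $\pm\beta$. It also covers the Gaussian SK model. For the latter, condition on the eigenvalues of a Gaussian orthogonal matrix, and let $J'$ remove the diagonal and add any ferromagnetic mean $J_0/N$.

## VI. Conclusion

For symmetric couplings of bounded norm, parallel dynamics spends most of its time in states whose inverse covariance has the mean field form, up to a bounded-degree matrix. For delocalized couplings these states approximately solve the adaptive TAP equations. The memory of the transient then enters the equations only through one reaction coefficient per spin. This holds at every positive temperature and from every initial condition.

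The result has limits. The constants $T$ and $d$ do not depend on the network or its size, but our proof makes them very large. The lag $L$ may depend on the network, the initial law and the time. We do not prove that the equations have a unique solution, or determine which solution the dynamics selects. Two natural next steps are an equation for the magnetizations when $\Lambda$ is not diagonal, and an extension to partially symmetric couplings, where the reversibility used in Sec. III is lost.

## References

1. D. J. Thouless, P. W. Anderson and R. G. Palmer, Phil. Mag. **35**, 593 (1977).
2. G. Parisi and M. Potters, arXiv:cond-mat/9503009.
3. M. Opper and O. Winther, Phys. Rev. E **64**, 056131 (2001).
4. H. J. Kappen and F. B. Rodríguez, Neural Comput. **10**, 1137 (1998).
5. M. Mézard and J. Sakellariou, arXiv:1103.3433.
6. H. Mahmoudi and D. Saad, arXiv:1310.5460.
7. H. Eissfeller and M. Opper, Phys. Rev. Lett. **68**, 2094 (1992).
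8. L. Bachschmid-Romano, C. Battistin, M. Opper and Y. Roudi, arXiv:1607.08379.
9. R. Dudeja, Y. M. Lu and S. Sen, arXiv:2204.04281.
10. N. Gorini, C. Jones, D. Kunisky and L. Pesenti, arXiv:2604.11729.
11. Y. Dandi, D. Gamarnik, F. Pernice and L. Zdeborová, arXiv:2603.14573.
12. S. Chatterjee, *Spin glasses and Stein's method*, Probab. Theory Relat. Fields **148**, 567 (2010).
13. A. El Alaoui and J. Gaitonde, *Bounds on the covariance matrix of the Sherrington–Kirkpatrick model*, preprint (2022); C. Brennecke, C. Xu and H.-T. Yau, *Operator norm bounds on the correlation matrix of the SK model at high temperature*, preprint (2023).
14. Z. Fan, Y. Li and S. Sen, *TAP equations for orthogonally invariant spin glasses at high temperature*, preprint (2022).
15. Z. Fan, T. Misiakiewicz, L. Wang and G. G. Wen, arXiv:2607.10102.
16. A. Auffinger and A. Jagannath, Ann. Probab. **47**, 2230 (2019).
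17. R. Eldan and R. Gross, *Decomposition of mean-field Gibbs distributions into product measures*, Electron. J. Probab. **23** (2018).
18. D. G. Clark, arXiv:2604.23489.
19. G. Biroli and J. Kurchan, Phys. Rev. E **64**, 016101 (2001).
20. L. F. Cugliandolo, D. S. Dean and J. Kurchan, Phys. Rev. Lett. **79**, 2168 (1997).
21. K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, *Locally stationary distributions*, FOCS (2024).
22. T. Plefka, J. Phys. A **15**, 1971 (1982).
23. P. Peretto, Biol. Cybern. **50**, 51 (1984).
24. S. G. Bobkov, Ann. Probab. **27**, 1903 (1999).
25. K. Marton, IEEE Trans. Inf. Theory **32**, 445 (1986).
26. E. Marinari, G. Parisi and F. Ritort, arXiv:cond-mat/9410089.
27. E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge University Press, 2019), Ch. 5.
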